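\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Nb}{\mathcal{N}_n}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lcnf}{\lambda^{\mathrm{cnf}}}
\newcommand{\lloc}{\lambda^{\mathrm{loc}}}
\newcommand{\lcls}{\lambda^{\mathrm{cls}}}

\title{Optimal Conformal Object Detection:\\
The Price of Monotonicity and the Price of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal risk control gives object detectors finite-sample guarantees, but says little about how far the resulting prediction sets are from the smallest ones that meet the same requirements. We study the two prices involved.
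The first is the price of monotonicity. We show that serving all error rates with one confidence-ranked list of boxes multiplies the expected size by exactly $e$ in the worst case.
The second is the price of distribution-free validity. We introduce \emph{BudgetCRC}, which controls any number of arbitrary bounded risks, such as precision and recall, while tuning all parameters jointly. Its excess size is at most the error of an unconstrained predictor plus a curvature term. For every distribution and most error rates, this term is $O(\log n/n)$.
Finally, for pipelines of finite complexity with binding, non-degenerate constraints, we characterize when the usual $n^{-1/2}$ price can be avoided locally. This is possible if and only if the optimal size is differentiable in the error rates and the optimal weighted loss is unique.
\end{abstract}

\section{Introduction}

A certified object detector is useful only if its prediction sets are small. And\'eol et al.~\cite{andeol} introduced Sequential Conformal Risk Control (SeqCRC), which calibrates a confidence threshold, a box margin and a label threshold with finite-sample guarantees. In their benchmark, equally valid configurations differ in size by two orders of magnitude. They leave open how to balance the number of boxes against their size, and how to control precision. They also observe that forcing losses to be monotone inflates the sets.

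Behind these issues lies one question: \emph{how small can valid detection sets be?} For classification the answer is classical. Thresholding the true class probabilities is optimal at every error rate~\cite{sadinle}, and conformal calibration leaves only $O(1/n)$ of the error budget unused~\cite{crc}. Neither fact transfers directly to detection. The value of a box depends on the other boxes, and several risks depend on the same parameters in opposite directions.

Section~\ref{sec:setting} defines the benchmark. Our contributions are the following.
\begin{enumerate}
\item Section~\ref{sec:mono} shows that detection has no optimal ranking in general. The worst-case price of a monotone family is exactly $e$ (Theorem~\ref{th:e}).
\item Section~\ref{sec:valid} introduces BudgetCRC, which is valid without monotonicity or stability (Theorem~\ref{th:valid}). It reduces risk control to unconstrained prediction, at an extra cost governed by the curvature of the optimal size (Theorem~\ref{th:oracle}).
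\item Section~\ref{sec:opt} characterizes when an excess size of $o(n^{-1/2})$ is attainable, and shows that the curvature term is necessary up to logarithms (Theorems~\ref{th:erm} and~\ref{th:lower}, Corollary~\ref{cor:iff}).
\item Section~\ref{sec:appli} instantiates the method for detection, with precision and with any matching rule.
\end{enumerate}
The paper is theoretical and reports no experiments. The proofs are in the appendix.

\subsection{Related Works}

\textit{Monotone risk control.}
Conformal Risk Control (CRC)~\cite{crc} handles one parameter and a monotone loss; see \cite{bai} for a recent improvement. Extensions to several parameters rely on a sequential monotone structure~\cite{andeol,xu,multirisk}. Among them, MultiRisk~\cite{multirisk} also bounds the excess objective, at a rate no better than $\sqrt{\log n/n}$ for continuous scores.

\textit{Non-monotone risk control.}
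Learn then Test~\cite{ltt} handles general risks by multiple testing, which generally costs a margin of order $n^{-1/2}$. Aldirawi et al.~\cite{aldirawi} control the expected risk on a grid of size $m$ with a margin of order $\sqrt{\log m/n}$, and prove this rate sharp for their selection rule. Angelopoulos~\cite{angelopoulos} and Prinster et al.~\cite{prinster} obtain smaller corrections for stable algorithms, but exact validity then requires a known stability constant. Qiao et al.~\cite{qiao} study utility gains of order $n^{-1/2}$ when two risks are both near their budgets. Our method subtracts no margin and needs no stability bound. We compare its size with the best possible one, distribution by distribution.

\textit{Ideas used from other areas.}
The upper bound in Theorem~\ref{th:e} is the randomized doubling strategy for online bidding, where $e$ is known to be optimal~\cite{chrobak,lin}. Our part is the lower bound with boxes in the plane, against all monotone families.
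Correcting a target level by observed errors is standard in online conformal prediction~\cite{aci,feldman,online}. Re-solving a program with the remaining budget comes from online allocation~\cite{jasin,bray}. We add a non-uniform stopping index, which avoids the logarithmic loss familiar in that setting.
Reductions from constrained to weighted learning appear in~\cite{agarwal}. Lemma~\ref{lem:repair} is a version of a classical expansion of optimal values~\cite{shapiro}. Pointwise $o(n^{-1/2})$ rates are known for unconstrained learning~\cite{hanneke}, and non-differentiability is a known obstacle to unbiased estimation~\cite{hirano}.

\section{Setting: Object Detection under Several Risk Constraints}
\label{sec:setting}

\subsection{Problem Setup}

Let $Z=(X,Y)\sim P$ be an image with its ground-truth objects, and let $\Lambda$ be a set of predictors. An element $\lambda\in\Lambda$ may be a triple $(\lcnf,\lloc,\lcls)$ as in~\cite{andeol}. It may also specify a matching rule or the detector itself. It has a loss vector $\ell(\lambda,z)\in[0,1]^K$ and a normalized size $s(\lambda,z)\in[0,1]$. No monotonicity or continuity is assumed.

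A \emph{mixture} $Q$ is a finitely supported distribution on $\Lambda$, deployed by drawing $\lambda\sim Q$. We write $\ell(Q,z)$ and $s(Q,z)$ for the averages under $Q$. With $Pf=\int f\,dP$, the risk and expected size are
\[
R_P(Q)=P\ell(Q,\cdot),\qquad S_P(Q)=Ps(Q,\cdot).
\]
Vector inequalities are coordinatewise. We drop the index $P$ when it is clear, and all maps are assumed measurable.

\begin{assumption}\label{ass:iid}
The $2n$ calibration points ($n\ge2$) and the test point are i.i.d.\ with law $P$. There is a fallback $\bot\in\Lambda$ with $\ell(\bot,\cdot)=0$.
\end{assumption}

Fix $\alpha_0\in(0,1)$ and error rates $\alpha\in[\alpha_0,1]^K$. A procedure maps the calibration data and independent randomness to a mixture $\hQ$. It is \emph{valid} if
\begin{equation}\label{eq:valid}
\E\big[\ell(\hQ,Z_{\mathrm{test}})\big]=\E\big[R_P(\hQ)\big]\le\alpha\qquad\text{for every }P.
\end{equation}

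\subsection{The Optimal Size and Its Curvature}

The smallest size attainable with knowledge of $P$ is
\[
V_P(a)=\inf\{S_P(Q):R_P(Q)\le a\},\qquad a\in[0,\infty)^K.
\]
This function is convex, non-increasing and $[0,1]$-valued. The mean of a random vector in a convex subset of $\mathbb R^{K+1}$ belongs to that subset. So allowing arbitrary distributions $Q$ does not change $V_P$, and every valid procedure has a non-negative \emph{excess size}
\[
\Exc_P=\E[S_P(\hQ)]-V_P(\alpha).
\]
With $e_1,\dots,e_K$ the canonical basis, we measure curvature by
\[
\omega(h)=\max_{k\le K}\big\{V(\alpha+he_k)+V(\alpha-he_k)-2V(\alpha)\big\},\qquad 0\le h\le\alpha_0/2.
\]

\section{The Price of Monotonicity}
\label{sec:mono}

\subsection{Background: Monotone Families}

CRC selects one member of a family whose loss is non-increasing in a scalar parameter, whatever the ground truth. SeqCRC keeps the top of a ranked list of boxes, as determined by $\lcnf$, and enlarges each box increasingly with $\lloc$. In both cases the family is built first, and is then expected to serve whichever error rate the user requests.

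In this section there is one loss, and sizes are not normalized. A family \emph{$r$-dominates} predictors $\Gamma^1,\dots,\Gamma^m$ if, for each $j$, some parameter value has no greater risk than $\Gamma^j$ and at most $r$ times its expected size. Families may depend on $P$ and on independent randomness.

\subsection{The Exact Price}

\begin{theorem}\label{th:e}
\begin{enumerate}
\item[(a)] Suppose that size is a sum of non-negative box costs, and that appending boxes never increases the loss. For every $P$, any finite set of predictors with positive finite expected sizes is $e$-dominated by the thresholdings of one randomized ranked list.
\item[(b)] Let predicted boxes have area at most $1$. Let size be their number, and let the loss be the fraction of missed objects. For every $r<e$, there are a law $P$ with one point object per image and a finite set of predictors that no monotone one-parameter family $r$-dominates. Nor does any ranked list with margins, even if $\lcnf$ and $\lloc$ are chosen freely.
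\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:e}.\end{proof}

Part (a) covers recall under a maximum matching, with size measured by count or total area. Part (b) holds with $P$ known, so more data cannot remove the factor. It concerns one family serving several error rates: a list built for a single rate can be optimal at that rate.

\section{The Price of Validity}
\label{sec:valid}

We now drop monotonicity and ask what validity alone costs.

\subsection{Notation}

Let $\hP$ be the empirical law of the first $n$ calibration points, and set $\hR=R_{\hP}$. Denote the other points by $Z_1,\dots,Z_n$.

A \emph{planner} uses $\hP$ to choose a menu $\widehat\Lambda\subset\Lambda$. For each budget $a$ with $\|a-\alpha\|_\infty\le\alpha_0/2$, it returns a mixture $Q_a$ on $\widehat\Lambda$ such that $\hR(Q_a)\le a$. Its accuracy is described by
\[
\Delta=\sup_{\lambda\in\widehat\Lambda}\|\hR(\lambda)-R(\lambda)\|_\infty,
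\qquad
\eps=5\,(\E\Delta^2)^{1/2}+2n^{-1/2}.
\]
The method does not need to know these quantities.

\subsection{The BudgetCRC Method}

\noindent\textbf{Step 1:} Draw $T\in\{1,\dots,n\}$ independently of the data, with $\Pr(T=u)=\frac{2u}{n(n+1)}$. Set $a_n=\alpha$.

\smallskip\noindent\textbf{Step 2:} For $u=n,n-1,\dots$, do the following.
\begin{itemize}
\item If $\|a_u-\alpha\|_\infty>\alpha_0/2$ or $u-1<4/\alpha_0$, \emph{abort} and return $\hQ=\bot$.
\item Otherwise, if $u=T$, return $\hQ=Q_{a_u}$.
\item Otherwise, update the budget:
\begin{equation}\label{eq:update}
a_{u-1}=a_u-\frac{2}{u-1}\Big(\ell(Q_{a_u},Z_u)-\hR(Q_{a_u})\Big).
\end{equation}
\end{itemize}

The parenthesis in \eqref{eq:update} is an unbiased estimate of the planner's optimism. The step size equals the odds of stopping at $u$. Thus any overspending in the runs that stop is repaid, on average, by the runs that continue.

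\subsection{Theoretical Analysis of BudgetCRC}

In this subsection, $C$ denotes constants depending only on $K$ and $\alpha_0$.

\begin{theorem}\label{th:valid}
Under Assumption~\ref{ass:iid}, for every planner and every $P$, there is a random vector $B$ such that
\[
R(\hQ)\le B,\qquad \E B=\alpha,\qquad \E(B_k-\alpha_k)^2\le\eps^2\quad\text{for all }k.
\]
In particular, BudgetCRC is valid. It aborts with probability at most $C\eps^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:valid}.\end{proof}

A safety margin $\eps$ costs about $V(\alpha-\eps\one)-V(\alpha)$, which is of first order in $\eps$. Since $B$ is centered exactly at $\alpha$, we may hope to pay only a Jensen gap of $V$. The next planner achieves this.

\smallskip\noindent\textbf{The dual planner.}
Let $\mathcal M=(n^{-1}\mathbb Z^K)\cap[0,2/\alpha_0]^K$. Suppose we are given pretrained predictors $(\lambda_\mu)_{\mu\in\mathcal M}$, where $\lambda_\mu$ aims at minimizing $S+\mu\cdot R$ without constraints. Their error is
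\[
\rho=\max_{\mu\in\mathcal M}\Big\{S(\lambda_\mu)+\mu\cdot R(\lambda_\mu)-\inf_{\lambda\in\Lambda}\big(S(\lambda)+\mu\cdot R(\lambda)\big)\Big\}.
\]
Give $\lambda_\mu$ the score $\mu\cdot(a-\hR(\lambda_\mu))$, and give $\bot$ the score $1$. The planner returns a mixture of these predictors with the smallest average score, subject to $\hR(Q_a)\le a$. This is a linear program. Hoeffding's inequality and a union bound give $\eps^2\le C\log n/n$.

\begin{theorem}\label{th:oracle}
Under Assumption~\ref{ass:iid}, suppose that $\omega(h)\le\kappa h^p$ on $[0,\alpha_0/2]$ for some $p\in[1,2]$. Then BudgetCRC with the dual planner satisfies
\[
\Exc_P\le\rho+C(\kappa\eps^p+\eps^2).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

The method uses none of $\rho,\kappa,p$. The condition always holds with $p=1$ and $\kappa=2/\alpha_0$. Convexity forces it to hold with $p=2$ at most error rates, which gives a bound with no regularity assumption.

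\begin{corollary}\label{cor:most}
For every $P$ and $\eta\in(0,1)$, there is a set of volume at most $\eta$ such that, for all $\alpha\in[\alpha_0,1]^K$ outside it and all $n\ge2$, BudgetCRC with the dual planner satisfies
\[
\E R(\hQ)\le\alpha
\qquad\text{and}\qquad
\E S(\hQ)\le V(\alpha)+\rho+\frac{C\log n}{\eta\,n}.
\]
\end{corollary}

\subsection{When Can the $n^{-1/2}$ Price Be Avoided?}
\label{sec:opt}

We now learn all parameters from the calibration data. The \emph{empirical planner} takes $\widehat\Lambda=\Lambda$, and minimizes $S_{\hP}(Q)$ within $1/n$ subject to $\hR(Q)\le a$.

\begin{assumption}\label{ass:vc}
The classes $\{s(\lambda,\cdot)\}_{\lambda\in\Lambda}$ and $\{\ell_k(\lambda,\cdot)\}_{\lambda\in\Lambda}$, $k\le K$, are pointwise measurable VC-subgraph classes.
\end{assumption}

This gives $\eps^2=O(1/n)$, so it also removes the logarithm from Corollary~\ref{cor:most}. Define the nearly optimal mixtures and a local neighborhood of $P$ by
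\[
\Opt_\eta=\{Q:R(Q)\le\alpha+\eta\one,\ S(Q)\le V(\alpha)+\eta\},
\qquad
\Nb=\{\tP:|d\tP/dP-1|\le n^{-1/2}\}.
\]
We call $(P,\alpha)$ \emph{regular} if both of the following hold.
\begin{itemize}
\item The function $V$ is differentiable at $\alpha$, with gradient denoted by $-\mu$.
\item The optimal weighted loss is unique. That is, with $\psi_Q=s(Q,\cdot)+\mu\cdot\ell(Q,\cdot)$, the $L^2(P)$-diameter of $\{\psi_Q:Q\in\Opt_\eta\}$ tends to $0$ as $\eta\to0$.
\end{itemize}

\begin{theorem}\label{th:erm}
Under Assumptions~\ref{ass:iid} and~\ref{ass:vc}, BudgetCRC with the empirical planner satisfies the following.
\begin{enumerate}
\item[(a)] $\sup_P\Exc_P=O(n^{-1/2})$.
\item[(b)] $\Exc_P=o(n^{-1/2})$ if $V_P$ is differentiable at $\alpha$. For every $P$, this covers almost every $\alpha$.
\item[(c)] $\sup_{\tP\in\Nb}\Exc_{\tP}=o(n^{-1/2})$ if $(P,\alpha)$ is regular.
\end{enumerate}
\end{theorem}
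\begin{proof}See Appendix~\ref{app:erm}.\end{proof}

For the converse, we ask that every constraint binds and that no linear combination of the losses is deterministic near the optimum.

\begin{assumption}\label{ass:bind}
We have $V(\alpha+e_k)<V(\alpha)$ for all $k$. For some $\eta,\sigma>0$, we have $\mathrm{Cov}_P(\ell(Q,Z))\succeq\sigma^2I$ for all $Q\in\Opt_\eta$.
\end{assumption}

\begin{theorem}\label{th:lower}
Under Assumptions~\ref{ass:iid} and~\ref{ass:bind}, there is $c>0$ such that, for all large $n$, every valid procedure satisfies the following.
\begin{enumerate}
\item[(a)] If $(P,\alpha)$ is not regular, then $\sup_{\tP\in\Nb}\Exc_{\tP}\ge cn^{-1/2}$.
\item[(b)] With $h_n=c/(\sqrt n\log n)$, either $\sup_{\tP\in\Nb}\Exc_{\tP}\ge h_n$, or $\Exc_P\ge c\,\omega(h_n)-n^{-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

When $\omega(h)\asymp h^p$, part (b) matches the curvature term of Theorem~\ref{th:oracle} up to logarithms. A procedure can do substantially better at $P$ only by paying nearly $n^{-1/2}$ at a neighboring law. Part (a) and Theorem~\ref{th:erm} give the announced characterization.

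\begin{corollary}\label{cor:iff}
Under Assumptions~\ref{ass:iid}--\ref{ass:bind},
\[
\inf_{\mathrm{valid}}\ \sup_{\tP\in\Nb}\Exc_{\tP}=
\begin{cases}o(n^{-1/2})&\text{if $(P,\alpha)$ is regular,}\\ \Theta(n^{-1/2})&\text{otherwise.}\end{cases}
\]
BudgetCRC attains both rates without knowing which case holds.
\end{corollary}

\noindent\textbf{On the \emph{fallback} assumption.}
For recall-type losses, $\bot$ is the vanishing-loss configuration of~\cite{andeol}. If precision is also controlled, it may be a referral of the image to a human. Some feasibility assumption is needed, since \eqref{eq:valid} must hold for every $P$.

\smallskip\noindent\textbf{On \emph{randomization}.}
The expectation in \eqref{eq:valid} includes the draw of $T$. By Theorem~\ref{th:valid}, each risk of the returned mixture exceeds its target by at most $\eps$ in root mean square. This is the usual order of fluctuation for conformal calibration.

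\section{Application-tailored Losses \& Planners}
\label{sec:appli}

\subsection{Losses \& Matching}

The confidence, localization and classification losses of~\cite{andeol} can be used with any matching rule, and without monotonization. Precision is one more coordinate. If $\Gamma_\lambda(x)$ is the predicted list and $M_\lambda(x,y)$ of its boxes are correctly matched, take
\[
\ell^{\mathrm{fp}}(\lambda,z)=\frac{|\Gamma_\lambda(x)|-M_\lambda(x,y)}{\max\{1,|\Gamma_\lambda(x)|\}}.
\]
The matching rule may be part of $\lambda$, in which case it is selected from the data too. No separate error rate is needed for the confidence step, because the planner itself trades the number of boxes against their margins.

\subsection{Planners}

\textit{A fixed detector.}
Let $\lambda$ consist of $d$ rational thresholds, such as the three above and the threshold of Non-Maximum Suppression. Suppose the numbers of boxes, objects and classes are bounded. On each image, box-wise losses and counts are constant on the cells of a product grid with a bounded number $J$ of breakpoints per coordinate. Thus $m$ images generate at most $(2mJ+1)^d$ cells. Adding a function of $\lambda$ alone to the size, such as a margin penalty, creates at most $m+1$ subgraph patterns per cell. So Assumption~\ref{ass:vc} holds, and Theorem~\ref{th:erm} applies.

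\textit{A probabilistic detector.}
Let $\Lambda$ contain all predictors with values in a finite set of box lists. Given a model of $Y$ conditionally on $X$, let $\lambda_\mu(x)$ minimize the modeled conditional mean of $s+\mu\cdot\ell$. If the model is within average total variation $\tau$ of the truth, then $\rho\le2(1+2K/\alpha_0)\tau$. With a correct model, Corollary~\ref{cor:most} therefore comes within $O(\log n/n)$ of the unrestricted optimum at almost every error rate, whereas a fixed ranking can lose any factor below $e$. With an incorrect model, validity still holds.

\section{Conclusion \& Future Works}

Monotone families can cost a constant factor in detection, and the worst-case factor is $e$. Exact control of several non-monotone risks typically costs much less: the error of unconstrained prediction plus a second-order term. Under Assumptions~\ref{ass:vc} and~\ref{ass:bind}, a local price of order $n^{-1/2}$ arises exactly at kinks of the optimal size and at ties between different optimal weighted losses.

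Several points remain open. A logarithmic gap separates Theorems~\ref{th:oracle} and~\ref{th:lower}(b). The characterization does not cover constraints that do not bind. Finally, BudgetCRC splits its data and randomizes, and we have not optimized its constants in $K$ and $\alpha_0$.

\appendices

\section{Proof of Theorem~\ref{th:e}}
\label{app:e}

\noindent\textbf{Step 1: the upper bound.}
Let $c_j$ be the expected size of $\Gamma^j$. For $b>0$, let $\Gamma[b]$ have the smallest risk among the $\Gamma^j$ with $c_j\le b$, and let it be empty if there is none. Draw $U$ uniformly in $[0,1]$ and put $b_i=e^{i+U}$, $i\in\mathbb Z$. Concatenate the lists $\Gamma[b_i]$, giving the boxes of $\Gamma[b_i]$ the confidence $1/(1+b_i)$.

Consider the threshold that retains the indices with $b_i\le ec_j$. One retained $b_i$ exceeds $c_j$, so the risk is at most that of $\Gamma^j$. The expected size is at most
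\[
\E\sum_i b_i\one\{b_i\le ec_j\}=\int_{-\infty}^{\log(ec_j)}e^t\,dt=ec_j.
\]

\noindent\textbf{Step 2: a system of tiles.}
Fix integers $m>d\ge1$ and a multiple $q\ge2$ of $d$. Put $\beta=1+1/d$, $p=\beta q$ and $k_i=p^{i-1}q^{m-i}=k_1\beta^{i-1}$ for $1\le i\le m$. Choose $M$ so large that
\begin{equation}\label{eq:M}
M/p-1>\sqrt M,\qquad M^{-1/2}\le1/(k_1q),\qquad m^2k_m^2/M\le k_1/q.
\end{equation}
A \emph{column} and a \emph{row} of level $i$ are intervals of the respective forms
\[
\sum_{1\le l<i}u_l\frac{M^{-l}}{p}+[0,M^{-i}],
\qquad
\sum_{i<l\le m}v_l\frac{M^{l}}{q}+[0,M^{i}],
\]
with integers $0\le u_l<p$ and $0\le v_l<q$. Cut a level-$i$ column into $p$ equal parts. If $i<m$, each part begins with a column of level $i+1$. Likewise, if $i>1$, each of the $q$ equal parts of a level-$i$ row begins with a row of level $i-1$. Distinct level-$i$ columns are at distance at least $M^{-i}(M/p-1)>M^{-i+1/2}$. Distinct level-$i$ rows are at distance at least $M^i(M/q-1)>M^{i+1/2}$.

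A \emph{tile} of level $i$ is the product of such a column and row. There are $k_i$ of them, each of area $1$, and the cuts divide each into $pq$ equal \emph{cells}. Let $U_i$ be their union and $\nu_i$ the uniform law on $U_i$. Let $\pi_j$ be the uniform law on
\[
(\text{union of level-$m$ columns})\times(\text{union of level-$j$ rows}).
\]
For $i\ge j$, the law $\pi_j$ is supported in $U_i$. Like $\nu_i$, it gives mass $1/(k_ipq)$ to every level-$i$ cell.

\smallskip\noindent\textbf{Step 3: two geometric inequalities.}
Let $G$ be a union of $N$ boxes of area at most $1$. We claim that
\begin{equation}\label{eq:geo}
\sum_ik_i\nu_i(G)\le N+\frac{k_1}{q},
\qquad
\pi_j(G)\le\sum_{i\ge j}\nu_i(G)+\frac{5N}{k_1q}.
\end{equation}
For the first inequality, note that $k_i\nu_i(G)$ is the area of $G\cap U_i$. Two tiles of different levels overlap in area at most $1/M$. Hence the sum is at most $\mathrm{area}(G)+m^2k_m^2/M$, and \eqref{eq:M} applies.

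For the second, say that a box has type $i$ if its width lies in $[M^{-i-1/2},M^{-i+1/2})$. The upper restriction is dropped for $i=1$ and the lower one for $i=m$. A box of type $i<m$ has height at most $M^{i+1/2}$. So if $i<j$, its $\pi_j$-mass is at most $M^{-1/2}\le1/(k_1q)$.

Now let $i\ge j$, and let $G_i$ be the union of the $N_i$ boxes of type $i$. Each meets at most one level-$i$ tile, by the separation bounds and because there is only one level-$1$ column and one level-$m$ row. Its boundary therefore meets the interior of at most $2(p+q)$ level-$i$ cells. The interior of any cell met by no such boundary is inside $G_i$ or disjoint from it. Hence
\[
\pi_j(G_i)\le\nu_i(G_i)+\frac{2(p+q)N_i}{k_ipq}\le\nu_i(G)+\frac{4N_i}{k_1q}.
\]
Summing over types proves \eqref{eq:geo}.

\smallskip\noindent\textbf{Step 4: the distribution.}
Let the object be independent of $X$, with law $\sum_jw_j\pi_j$ where $w_j\propto q^{-j}$. Let $\Gamma^j$ output the level-$j$ tiles. It has size $k_j$ and risk at most $\sum_{i>j}w_i\le2w_j/q$.

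Suppose that a monotone family $r$-dominates these predictors at parameters $\lambda_j$. Its covered region $G_\lambda$ increases with $\lambda$, so $x_i(\lambda)=\E\nu_i(G_\lambda)\in[0,1]$ is non-decreasing. The risk bound gives $\E\pi_j(G_{\lambda_j})\ge1-2/q$. Taking expectations in \eqref{eq:geo} yields
\begin{equation}\label{eq:bid}
\sum_i\beta^ix_i(\lambda_j)\le r'\beta^j,
\qquad
\sum_{i\ge j}x_i(\lambda_j)\ge1-\zeta,
\end{equation}
where $r'=r+1/q$ and $\zeta=(2+5r\beta^m)/q$. Both inequalities persist if $\lambda_j$ is replaced by $\min_{j'\ge j}\lambda_{j'}$. So we may assume $\lambda_1\le\dots\le\lambda_m$.

\smallskip\noindent\textbf{Step 5: the constant $e$.}
Put $y_i=x_i(\lambda_i)$. Then $x_i(\lambda_j)\ge y_i$ for $i<j$, and $x_i(\lambda_j)\le y_i$ for $i\ge j$. For $l=j+d\le m$, \eqref{eq:bid} gives
\[
r'\beta^j\ge\sum_{i<j}\beta^iy_i+\beta^l(1-\zeta)-\sum_{j\le i<l}(\beta^l-\beta^i)y_i.
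\]
Dividing by $\beta^l$,
\[
r'\beta^{-d}\ge1-\zeta+\sum_{i<l}\beta^{i-l}y_i-\sum_{l-d\le i<l}y_i.
\]
Sum over $l=d+1,\dots,m$. Since $\sum_{t\ge1}\beta^{-t}=d$, the coefficient of $y_i$ is at least $-d\beta^{i-m}$ for $i\ge d$, and at least $-d$ for $i<d$. As $0\le y_i\le1$, these terms total at least $-d(d+1)-d(d-1)=-2d^2$. Therefore
\[
r+\frac1q\ge\Big(1+\frac1d\Big)^d\Big(1-\zeta-\frac{2d^2}{m-d}\Big).
\]
If $r<e$, this fails when $d$, then $m$, then $q$ are chosen large enough.

\smallskip\noindent\textbf{Step 6: margins.}
Suppose that a ranked list with margins $r$-dominates the $\Gamma^j$ at pairs $(\lcnf_j,\lloc_j)$. Replace each box by the largest version in which it is output at one of these pairs, and delete boxes that are never output. The new boxes have area at most $1$. At threshold $\lcnf_j$, the new list has the same size as before and no greater loss. Its thresholdings form a monotone family, which contradicts Step~5.\qed

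\section{Proof of Theorem~\ref{th:valid}}
\label{app:valid}

\noindent\textbf{Step 1: the budget process.}
Run the recursion while ignoring $T$, and keep $a_u$ constant after an abort. Let $I_u=1$ if there is no abort at steps $n,\dots,u$, and $I_u=0$ otherwise. Note that $I_1=0$. Set
\[
d_u=I_u\big(\ell(Q_{a_u},Z_u)-\hR(Q_{a_u})\big),
\qquad
\bar d_u=I_u\big(R(Q_{a_u})-\hR(Q_{a_u})\big),
\]
both being zero when $I_u=0$. Then $\bar d_u$ is the conditional mean of $d_u$ given the past, and $\|\bar d_u\|_\infty\le\Delta$. The whole process is independent of $T$.

If $I_u=1$, then $\|a_u-\alpha\|_\infty\le\alpha_0/2$, and the next increment has sup-norm at most $2/(u-1)\le\alpha_0/2$. So we always have $\|a_u-\alpha\|_\infty\le\alpha_0$ and $a_u\ge0$.

Define $B=a_T+\bar d_T$. If $I_T=0$, then $R(\hQ)=0\le B$. If $I_T=1$, then $R(\hQ)=\hR(Q_{a_T})+\bar d_T\le B$.

\smallskip\noindent\textbf{Step 2: the mean.}
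Let $w_u=\Pr(T=u)$ and $W_u=\Pr(T\le u)=\frac{u(u+1)}{n(n+1)}$. For $u\ge2$ we have $2W_{u-1}/(u-1)=w_u$, so \eqref{eq:update} gives
\[
W_ua_u=w_u(a_u+d_u)+W_{u-1}a_{u-1}.
\]
Also $W_1a_1=w_1(a_1+d_1)$. Summing, $\alpha=\sum_uw_u(a_u+d_u)$. Taking expectations gives $\alpha=\E B$.

\smallskip\noindent\textbf{Step 3: the second moment.}
Write
\[
\alpha-a_u=\sum_{v=u}^{n-1}\frac2v(d_{v+1}-\bar d_{v+1})+\sum_{v=u}^{n-1}\frac2v\bar d_{v+1}.
\]
Fix a coordinate. The first sum consists of martingale differences, and each $d_{v+1}$ has conditional variance at most $1/4$. So its second moment is at most $\sum_{v\ge u}v^{-2}\le2/u$. By Cauchy--Schwarz, the second sum is at most $2\Delta\sqrt{2n/u}$ in absolute value.

Since $\E[1/T]=2/(n+1)$, every coordinate of $a_T-\alpha$ has $L^2$ norm at most $2n^{-1/2}+4(\E\Delta^2)^{1/2}$. Adding $\bar d_T$ gives the bound for $B$.

Finally, $I_T=0$ implies $\|a_T-\alpha\|_\infty>\alpha_0/2$ or $T\le5/\alpha_0$. These events have probabilities at most $4K\eps^2/\alpha_0^2$ and $5/(\alpha_0n)$, and $1/n\le\eps^2$.\qed

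\section{Properties of the Optimal Size}

Let $-\mu$ be a subgradient of $V=V_P$ at $\alpha$. Write $F_Q=(s(Q,\cdot),\ell(Q,\cdot))$ and
\[
\psi_Q=s(Q,\cdot)+\mu\cdot\ell(Q,\cdot),\qquad
D(Q)=P\psi_Q-\mu\cdot\alpha-V(\alpha),\qquad
\varphi(x)=V(\alpha+x)-V(\alpha)+\mu\cdot x.
\]
For two laws, set $\|P'-P\|_\Lambda=\sup_\lambda\|(P'-P)F_\lambda\|_\infty$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] We have $\mu\ge0$, $\|\mu\|_1\le1/\alpha_0$ and $D(Q)\ge\varphi(R(Q)-\alpha)\ge0$.
\item[(ii)] The function $\omega$ is non-decreasing, $\omega(h)\le2h/\alpha_0$, and
\[
\sup_{\|x\|_1\le h}\varphi(x)\le\omega(h)\le2\sup_{\|x\|_1\le h}\varphi(x).
\]
If $V$ is not differentiable at $\alpha$, then $\omega(h)\ge ch$ for some $c>0$.
\item[(iii)] If $\|P'-P\|_\Lambda\le t$, $a\ge\alpha_0\one$, $a'\ge0$ and $a'\ge a-t\one$, then $V_{P'}(a')\le V_P(a)+3t/\alpha_0$.
\end{enumerate}
\end{lemma}
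\begin{proof}
(i) Use the monotonicity of $V$, the bound $1\ge V(0)\ge V(\alpha)+\mu\cdot\alpha$, and $S(Q)\ge V(R(Q))$.

(ii) The second difference in direction $k$ equals $\varphi(he_k)+\varphi(-he_k)$, which is convex and even in $h$. The function $\varphi$ is convex and non-negative, and the $\ell_1$ ball is the convex hull of the points $\pm he_k$. This gives monotonicity and the displayed bounds. A convex non-increasing function from $[0,\infty)$ to $[0,1]$ has slopes at least $-2/\alpha_0$ on $[\alpha_0/2,\infty)$, so $\omega(h)\le2h/\alpha_0$. Finally, two distinct subgradients $-\mu,-\mu'$ give $\omega(h)\ge h\|\mu-\mu'\|_\infty$.

(iii) Take any $Q$ with $R_P(Q)\le a$, and mix it with $\bot$, giving $\bot$ the weight $\min\{1,2t/\alpha_0\}$. The result is feasible for $(P',a')$. Its expected size under $P'$ is at most $S_P(Q)+t+2t/\alpha_0$.
\end{proof}

\begin{lemma}\label{lem:repair}
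Suppose that $V$ is differentiable at $\alpha$. Let $\|P'-P\|_\Lambda\le t$, $\|a-\alpha\|_\infty\le t$, $\eta\le t$ and $Q\in\Opt_\eta$. Then, as $t\to0$ and uniformly in these choices,
\[
V_{P'}(a)\le V(\alpha)-\mu\cdot(a-\alpha)+(P'-P)\psi_Q+(1+\|\mu\|_1)\eta+o(t).
\]
\end{lemma}
\begin{proof}
Put $\theta=\sqrt t$,
\[
x=a-\alpha-(P'-P)\ell(Q,\cdot)-\eta\one,\qquad y=x/\theta-2t\one.
\]
For small $t$ we have $\|y\|_\infty\le5\sqrt t$ and $\alpha+y\ge0$. Choose $Q^\circ$ with $R(Q^\circ)\le\alpha+y$ and $S(Q^\circ)\le V(\alpha+y)+t$. Let $Q'=(1-\theta)Q+\theta Q^\circ$. Since $\|(P'-P)(F_{Q'}-F_Q)\|_\infty\le2\theta t$,
\begin{align*}
R_{P'}(Q')&\le\alpha+\eta\one+\theta y+(P'-P)\ell(Q,\cdot)+2\theta t\one=a,\\
S_{P'}(Q')&\le V(\alpha)+\eta-\mu\cdot x+(P'-P)s(Q,\cdot)+\theta\varphi(y)+O(\theta t).
\end{align*}
Differentiability gives $\theta\varphi(y)=\sqrt t\cdot o(\sqrt t)=o(t)$. Substituting $x$ concludes the proof.
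\end{proof}

The upper bounds below start from the following consequence of $\E B=\alpha$. Under any sampling law $\tP$,
\begin{equation}\label{eq:H}
\E S_{\tP}(\hQ)=\E H,\qquad\text{where }H=S_{\tP}(\hQ)+\mu\cdot(B-\alpha)\text{ and }|H|\le1+2/\alpha_0.
\end{equation}

\section{Proofs of Theorem~\ref{th:oracle} and Corollary~\ref{cor:most}}
\label{app:oracle}

Here $\gamma$ denotes a generic element of $\mathcal M$, and $-\mu$ remains a subgradient at $\alpha$.

\smallskip\noindent\textbf{Step 1: the optimal average score is at most $2K/n$.}
The linear program is feasible thanks to $\bot$. By duality, its value is
\[
\max_{y\ge0}\ \min\Big\{1-y\cdot a,\ \min_{\gamma\in\mathcal M}(\gamma-y)\cdot\big(a-\hR(\lambda_\gamma)\big)\Big\}.
\]
If $y\cdot a\ge1$, the first entry is non-positive. Otherwise $y\in[0,2/\alpha_0]^K$, so some $\gamma\in\mathcal M$ has $\|\gamma-y\|_\infty\le1/n$. Since $\|a-\hR(\lambda_\gamma)\|_\infty\le2$, the second entry is then at most $2K/n$.

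\smallskip\noindent\textbf{Step 2: scores bound sizes.}
Let $a=a_T$, $\xi(\lambda)=R(\lambda)-\hR(\lambda)$ and $A=\|a-\alpha\|_1+K\Delta$. Work on the event $\{I_T=1,\ A\le\alpha_0/2\}$. For any $b\ge0$, the definitions of $\rho$ and $V$ give
\[
S(\lambda_\gamma)+\gamma\cdot R(\lambda_\gamma)\le\rho+V(b)+\gamma\cdot b.
\]
Taking $b=a+\xi(\lambda_\gamma)\ge0$ yields
\[
S(\lambda_\gamma)\le\rho+V\big(a+\xi(\lambda_\gamma)\big)+\gamma\cdot\big(a-\hR(\lambda_\gamma)\big).
\]
The last term is the score of $\lambda_\gamma$. The same inequality holds for $\bot$, whose score is $1$. Average over $Q_a$ and use $B=a+\E_{\lambda\sim Q_a}\xi(\lambda)$. By Step~1 and Lemma~\ref{lem:basic}(ii),
\[
H-V(\alpha)\le\rho+\frac{2K}n+\E_{\lambda\sim Q_a}\varphi\big(a-\alpha+\xi(\lambda)\big)\le\rho+\frac{2K}n+\kappa A^p.
\]
Appendix~\ref{app:valid} gives $\E A^2\le(2K\eps)^2$. Hence $\E A^p\le(2K\eps)^p$, and the event above fails with probability at most $C\eps^2$. Theorem~\ref{th:oracle} follows from \eqref{eq:H}.

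\smallskip\noindent\textbf{Step 3: most error rates have bounded curvature.}
Fix all coordinates except the $k$-th, and let $f$ be the resulting restriction of $V$. The measure $\nu=f''$ has mass at most $2/\alpha_0$ on $(\alpha_0/2,\infty)$. For $x\ge\alpha_0$ and $h\le\alpha_0/2$,
\[
f(x+h)+f(x-h)-2f(x)=\int(h-|y-x|)_+\,\nu(dy)\le h\,\nu\big((x-h,x+h)\big).
\]
If the left side exceeds $\kappa h^2$, then $x$ lies in an open interval $I\subset(\alpha_0/2,\infty)$ with $|I|<2\nu(I)/\kappa$. By the Vitali covering lemma, such points $x$ have total length at most $12/(\alpha_0\kappa)$.

By Fubini's theorem and a union bound over $k$, the condition $\omega(h)\le\kappa h^2$ holds for all $h\le\alpha_0/2$ outside a set of volume $12K/(\alpha_0\kappa)$. Choosing $\kappa=12K/(\alpha_0\eta)$ proves Corollary~\ref{cor:most}.\qed

\section{Proof of Theorem~\ref{th:erm}}
\label{app:erm}

We use three standard consequences of Assumption~\ref{ass:vc}. They follow from the uniform entropy bound for convex hulls of VC-subgraph classes \cite[Theorems 2.6.7, 2.6.9, 2.8.2, 2.8.3 and 2.14.1]{vdvw}. First, the set of all $F_Q$ is totally bounded in $L^2(P)$. Second, uniformly in the sampling law $\tP$, we have $\E\|\hP-\tP\|_\Lambda^2=O(1/n)$. Third, for any $\delta_n\to0$ and uniformly in $\tP$,
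\begin{equation}\label{eq:equi}
\E\sup\big\{\|(\hP-\tP)(F_Q-F_{Q'})\|_\infty:\ \|F_Q-F_{Q'}\|_{L^2(\tP)}\le\delta_n\big\}=o(n^{-1/2}).
\end{equation}

Let the data have law $\tP\in\Nb$, while $V$, $\mu$ and $\Opt_\eta$ refer to $P$. Set $a=a_T$ and
\[
t=\max\{\|a-\alpha\|_\infty,\ \|\hP-P\|_\Lambda,\ n^{-1/2}\}.
\]
By Appendix~\ref{app:valid}, both $\E t^2$ and the abort probability are $O(1/n)$, uniformly in $P$ and $\tP$. Without an abort, the definitions of $B$ and $Q_a$ give
\begin{equation}\label{eq:erm}
H\le V_{\hP}(a)+\frac1n+\mu\cdot(a-\alpha)-(\hP-\tP)\psi_{Q_a}.
\end{equation}

\noindent\textbf{Step 1: proof of (a).}
Take $\tP=P$. Lemma~\ref{lem:basic} and \eqref{eq:erm} give $H\le V(\alpha)+Ct$, with $C$ depending only on $\alpha_0$. Now use \eqref{eq:H}.

\smallskip\noindent\textbf{Step 2: proof of (b).}
The event $\{I_T=1,\ t\le n^{-1/8}\}$ fails with probability $O(n^{-3/4})$, so we may restrict to it. On this event, Lemma~\ref{lem:basic}(iii) shows that $Q_a\in\Opt_{Cn^{-1/8}}$.

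The $L^2(P)$-closures of $\{F_Q:Q\in\Opt_\eta\}$ are nonempty, compact and decreasing as $\eta\downarrow0$. They therefore converge in Hausdorff distance to their intersection. So there are a deterministic $\delta_n\to0$ and some $Q^*\in\Opt_{1/n}$ with $\|F_{Q_a}-F_{Q^*}\|_{L^2(P)}\le\delta_n$.

Apply Lemma~\ref{lem:repair} to $P'=\hP$ and $Q^*$, and insert the result in \eqref{eq:erm}:
\begin{equation}\label{eq:erm2}
H\le V(\alpha)+(\tP-P)\psi_{Q^*}+(\hP-\tP)(\psi_{Q^*}-\psi_{Q_a})+O(1/n)+t\cdot o(1).
\end{equation}
The $o(1)$ is deterministic. Since $d\tP/dP\le2$, \eqref{eq:equi} bounds the contribution of the third term by $o(n^{-1/2})$. For $\tP=P$ the second term vanishes, which proves (b). The final claim of (b) holds because a finite convex function is differentiable almost everywhere.

\smallskip\noindent\textbf{Step 3: proof of (c).}
Choose $\widetilde Q$ with $R_{\tP}(\widetilde Q)\le\alpha$ and $S_{\tP}(\widetilde Q)\le V_{\tP}(\alpha)+1/n$. By Lemma~\ref{lem:basic}, $\widetilde Q\in\Opt_{Cn^{-1/2}}$ and
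\[
V_{\tP}(\alpha)+\frac1n\ge\tP\psi_{\widetilde Q}-\mu\cdot\alpha\ge V(\alpha)+(\tP-P)\psi_{\widetilde Q}.
\]
Subtract this from \eqref{eq:erm2}. The only term not yet controlled is
\[
(\tP-P)(\psi_{Q^*}-\psi_{\widetilde Q})\le n^{-1/2}\|\psi_{Q^*}-\psi_{\widetilde Q}\|_{L^2(P)}.
\]
By regularity, it is $o(n^{-1/2})$ uniformly over $\Nb$.\qed

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

Constants may now depend on the problem and on $(P,\alpha)$, but not on $n$ or on the procedure. Put $r=\sup_{\tP\in\Nb}\Exc_{\tP}$. We may assume $r\le n^{-1/2}$. Fix any $r_0$ with $\max\{\Exc_P,n^{-2}\}\le r_0\le n^{-1/2}$. For a small constant $\tau_0\in(0,1)$ chosen below, set
\[
\tau=\frac{\tau_0}{\log\big(e/(\sqrt n\,r_0)\big)},\qquad\theta_1=\frac1{4\sqrt n},\qquad\theta=\tau\theta_1.
\]

\noindent\textbf{Step 1: perturbing each risk.}
Let $Q_0$ be the law of a draw from $\hQ$ when the data have law $P$. By sampling atoms from $Q_0$, we see that $F_{Q_0}$ is an $L^2(P)$-limit of functions $F_Q$ with $Q$ finitely supported. So for large $n$, Assumption~\ref{ass:bind} gives $\Sigma:=\mathrm{Cov}_P(\ell(Q_0,Z))\succeq\sigma^2I$.

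Let $c_0=\sigma^2/\sqrt K$. For $v\in\{\pm e_1,\dots,\pm e_K\}$, put
\[
f=c_0\,v^\top\Sigma^{-1}\big(\ell(Q_0,\cdot)-R(Q_0)\big).
\]
Then $|f|\le1$, $Pf=0$ and $P[f\ell(Q_0,\cdot)]=c_0v$.

For $0\le u\le\theta_1$, let $dP_u=e^{uf-g(u)}dP$, where $g(u)=\log Pe^{uf}\in[0,u^2/2]$. Then $P_u\in\Nb$ and $dP_u/dP=1+uf+O(u^2)$. Let $Q_u$ be the law of a draw from $\hQ$ when the data have law $P_u$. By Pinsker's inequality, $Q_\theta$ and $Q_0$ are within total variation $\tau$.

\smallskip\noindent\textbf{Step 2: we show that $D(Q_\theta)\le Cr_0$.}
Validity at $P$ gives $D(Q_0)\le\Exc_P\le r_0$. Validity at $P_{\theta_1}$ and Lemma~\ref{lem:basic}(iii) give
\[
R(Q_{\theta_1})\le\alpha+n^{-1/2}\one,\qquad S(Q_{\theta_1})\le V(\alpha)+r+Cn^{-1/2}.
\]
Hence $D(Q_{\theta_1})\le Cn^{-1/2}$. The random variable $D(\hQ)$ is non-negative, and its mean under $P_u$ is $D(Q_u)$. H\"older's inequality, applied to the likelihood ratio of the $2n$ points, gives
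\[
D(Q_\theta)\le e^{2n\tau g(\theta_1)}D(Q_0)^{1-\tau}D(Q_{\theta_1})^\tau\le Cr_0(\sqrt n\,r_0)^{-\tau}\le Cr_0.
\]
The last inequality uses the choice of $\tau$.

\smallskip\noindent\textbf{Step 3: the procedure must follow the perturbation.}
Let $b=R_{P_\theta}(Q_\theta)$, so that $b\le\alpha$. By monotonicity and convexity,
\[
r\ge V_{P_\theta}(b)-V_{P_\theta}(\alpha)\ge(\alpha_k-b_k)\big(V_{P_\theta}(\alpha)-V_{P_\theta}(\alpha+e_k)\big).
\]
For large $n$, the last factor is bounded below by a positive constant, by Assumption~\ref{ass:bind} and Lemma~\ref{lem:basic}(iii). Thus $b=\alpha+O(r)$. On the other hand, Step~1 gives
\[
b-R(Q_\theta)=\theta P[f\ell(Q_\theta,\cdot)]+O(\theta^2)=c_0\theta v+O(\theta\tau).
\]
So $x_v=R(Q_\theta)-\alpha$ satisfies $\|x_v+c_0\theta v\|_1\le C(\theta\tau+r)$, with $C$ independent of $\tau_0$. By Step~2 and Lemma~\ref{lem:basic}(i), it also satisfies $\varphi(x_v)\le Cr_0$.

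Choose $\tau_0$ and $c_1>0$ so small that $r\le c_1\theta$ implies $\|x_v+c_0\theta v\|_1\le c_0\theta/2$ for all $v$. In that case $\max_vw\cdot x_v\ge c_0\theta\|w\|_\infty/2$ for every $w\in\mathbb R^K$. So the convex hull of the $x_v$ contains the $\ell_1$ ball of radius $c_0\theta/2$, and $\varphi\le Cr_0$ on that ball. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:alt}
r>c_1\theta\qquad\text{or}\qquad\omega(c_0\theta/2)\le Cr_0.
\end{equation}

\noindent\textbf{Step 4: proof of (b), and of (a) at a kink.}
Take $r_0=\max\{\Exc_P,n^{-2}\}$. Then $\theta\ge c/(\sqrt n\log n)$, and \eqref{eq:alt} gives (b).

Suppose next that $V$ is not differentiable at $\alpha$, and take $r_0=\max\{r,n^{-2}\}$. Since $\omega(h)\ge ch$, both alternatives in \eqref{eq:alt} give $r_0\ge c\theta$. With $y=\sqrt n\,r_0$, this says that $y\log(e/y)$ is bounded below by a positive constant. Hence so is $y$, and $r\ge cn^{-1/2}$ for large $n$.

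\smallskip\noindent\textbf{Step 5: proof of (a) at a tie.}
It remains to treat the case where $V$ is differentiable at $\alpha$ but the optimal weighted loss is not unique. Then there is $\delta>0$ such that, for every $n$, some $Q,Q'\in\Opt_{1/n}$ satisfy $\|\psi_Q-\psi_{Q'}\|_{L^2(P)}\ge\delta$. The means of these two functions differ by $O(1/n)$, because $0\le D\le C/n$ on $\Opt_{1/n}$. For large $n$, centering and rescaling their difference gives a function $f$ with
\[
|f|\le1,\qquad Pf=0,\qquad P[f(\psi_Q-\psi_{Q'})]\ge\delta',
\]
where $\delta'>0$ does not depend on $n$.

For a constant $\tau_1\in(0,1/2)$, put $t=\tau_1n^{-1/2}$ and $dP_\pm=(1\pm tf)\,dP$. Lemma~\ref{lem:repair} gives
\[
V_{P_+}(\alpha)\le V(\alpha)+tP[f\psi_{Q'}]+o(t),
\qquad
V_{P_-}(\alpha)\le V(\alpha)-tP[f\psi_Q]+o(t).
\]
Let $Q_\pm$ be the law of a draw from $\hQ$ under $P_\pm$. Validity and $D\ge0$ give
\[
S_{P_\pm}(Q_\pm)\ge P_\pm\psi_{Q_\pm}-\mu\cdot\alpha\ge V(\alpha)\pm tP[f\psi_{Q_\pm}].
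\]
By Pinsker's inequality, $Q_+$ and $Q_-$ are within total variation $C\tau_1$. Adding the two excess sizes,
\[
2r\ge t(\delta'-C\tau_1)-o(t).
\]
A small enough $\tau_1$ concludes the proof.\qed

\begin{thebibliography}{99}
\bibitem{andeol} L.~And\'eol, L.~Mossina, A.~Mazoyer, and S.~Gerchinovitz, ``Conformal object detection by sequential risk control,'' arXiv:2505.24038, 2025.
\bibitem{sadinle} M.~Sadinle, J.~Lei, and L.~Wasserman, ``Least ambiguous set-valued classifiers with bounded error levels,'' \emph{J. Amer. Statist. Assoc.}, vol.~114, 2019.
\bibitem{crc} A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster, ``Conformal risk control,'' in \emph{ICLR}, 2024.
\bibitem{bai} T.~Bai and A.~Ramdas, ``A uniform improvement to conformal risk control via a generalization of e-closure,'' arXiv:2610.35821, 2026.
\bibitem{xu} Y.~Xu, M.~Ying, W.~Guo, and Z.~Wei, ``Two-stage conformal risk control with application to ranked retrieval,'' arXiv:2404.17769, 2024.
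\bibitem{multirisk} S.~Joshi, Y.~Sun, H.~Hassani, and E.~Dobriban, ``MultiRisk: Multiple risk control via iterative score thresholding,'' arXiv:2512.24587.
\bibitem{ltt} A.~N. Angelopoulos, S.~Bates, E.~J. Cand\`es, M.~I. Jordan, and L.~Lei, ``Learn then test: Calibrating predictive algorithms to achieve risk control,'' \emph{Ann. Appl. Statist.}, vol.~19, 2025.
\bibitem{aldirawi} T.~Aldirawi, Y.~Li, and W.~Guo, ``Conformal risk control under non-monotone losses: Theory and finite-sample guarantees,'' arXiv:2604.01502, 2026.
\bibitem{angelopoulos} A.~N. Angelopoulos, ``Conformal risk control for non-monotonic losses,'' arXiv:2602.20151, 2026.
\bibitem{prinster} D.~Prinster, C.~Fannjiang, J.~W. Park, K.~Cho, A.~Liu, S.~Saria, and S.~Stanton, ``Conformal policy control,'' arXiv:2603.02196, 2026.
\bibitem{qiao} X.~Qiao, Y.~Lin, Z.~Chen, X.~Wang, and T.~Yao, ``Efficient conformal calibration for paired recommendation decisions,'' arXiv:2611.01053, 2026.
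\bibitem{chrobak} M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young, ``Incremental medians via online bidding,'' \emph{Algorithmica}, vol.~50, 2008.
\bibitem{lin} G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson, ``A general approach for incremental approximation and hierarchical clustering,'' \emph{SIAM J. Comput.}, vol.~39, 2010.
\bibitem{aci} I.~Gibbs and E.~J. Cand\`es, ``Adaptive conformal inference under distribution shift,'' in \emph{NeurIPS}, 2021.
\bibitem{feldman} S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano, ``Achieving risk control in online learning settings,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{online} ``Online conformal risk control with regret guarantees via constrained online optimization,'' arXiv:2612.35662, 2026.
\bibitem{jasin} S.~Jasin and S.~Kumar, ``A re-solving heuristic with bounded revenue loss for network revenue management with customer choice,'' \emph{Math. Oper. Res.}, vol.~37, 2012.
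\bibitem{bray} R.~L. Bray, ``Logarithmic regret in multisecretary and online linear programs with continuous valuations,'' \emph{Oper. Res.}, 2024.
\bibitem{agarwal} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach, ``A reductions approach to fair classification,'' in \emph{ICML}, 2018.
\bibitem{shapiro} A.~Shapiro, ``Asymptotic analysis of stochastic programs,'' \emph{Ann. Oper. Res.}, vol.~30, 1991.
\bibitem{hanneke} S.~Hanneke and M.~Xu, ``Universal rates of ERM for agnostic learning,'' in \emph{COLT}, 2025.
\bibitem{hirano} K.~Hirano and J.~R. Porter, ``Impossibility results for nondifferentiable functionals,'' \emph{Econometrica}, vol.~80, 2012.
\bibitem{vdvw} A.~W. van~der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\end{document}
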